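\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\VMO}{\mathrm{VMO}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
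\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Large deviations for the integrated periodogram]{Large deviation principle for the integrated periodogram and the Bahadur efficiency threshold of the Whittle estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a large deviation principle at speed $n$ for the periodogram of a stationary Gaussian sequence, viewed as a random measure. It holds for every bounded spectral density, and it gives the joint large deviations of the sample autocovariances. For spectral densities with finitely many power singularities of exponents in $(-1,1)$, it holds once the periodogram is multiplied by a compensating weight; slowly varying corrections are allowed. The rate function combines the Itakura--Saito divergence, the energy of a transient at the end of the sample, and a linear term in which mass at a singularity of exponent $\alpha$ is discounted by the factor $\cos^2(\pi\alpha/2)$.

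We deduce the exact exponential rates of the Whittle estimator in the one-parameter model $|\lambda|^{-\alpha}L(\lambda)$, $0<\alpha<1$, where $L$ is known, slowly varying at $0$, and positive and continuous elsewhere. This estimator is Bahadur efficient if and only if $\cos^2(\pi\alpha/2)\ge 1/e$, that is, $\alpha\le 0.585\ldots$
\end{abstract}

\maketitle

\section{Introduction}
Consider a centered real stationary Gaussian sequence $(X_t)_{t\in\mathbb Z}$. Write $\T=\R/2\pi\mathbb Z$, identified with $(-\pi,\pi]$, and $\dd m=\dd\lambda/2\pi$. We normalize the spectral density $f$ and the periodogram $I_n$ by
\[
\E[X_0X_k]=\int e^{\ii k\lambda}f(\lambda)\dd m,
\qquad
I_n(\lambda)=\frac1n\Big|\sum_{t=0}^{n-1}X_te^{\ii t\lambda}\Big|^2 .
\]
If $T_n(g)=(\int e^{\ii(s-t)\lambda}g\dd m)_{0\le t,s<n}$ is the Toeplitz matrix of an even real function $g$, the integrated periodogram $\int gI_n\dd m$ is the quadratic form $n^{-1}X^{\top}T_n(g)X$ in the sample. Sample autocovariances and Whittle's contrast are statistics of this kind.

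The usual long-memory framework is
\begin{equation}\label{eq:LM}
f(\lambda)=|\lambda|^{-\alpha}L_f(\lambda),\qquad g(\lambda)=|\lambda|^{-\beta}L_g(\lambda),\qquad -1<\alpha,\beta<1,
\end{equation}
with $L_f,L_g$ slowly varying at $0$. Fluctuations of order $n^{-1/2}$ are well understood. They are Gaussian when $\alpha+\beta<\frac12$, by Fox and Taqqu \cite{FT87}. Ben Hariz, Bui and Esstafa \cite{BBE} recently obtained a Wasserstein bound in this range and considered the application to Whittle estimation, where $\alpha+\beta=0$. Their proof goes through an upper bound on the spectral radius of $T_n(f)T_n(g)$. The present paper concerns deviations of order one. For these, the exact limit of the largest eigenvalue of this matrix is needed, because a single eigenvalue can change the exponential rate.

Bryc and Dembo \cite{BD} proved a large deviation principle (LDP) for the sample variance when $f$ is bounded, and for the vector of sample autocovariances of white noise. They observed that the formula suggested by Szeg\H{o}'s theorem can fail for an autoregression. Bercu, Gamboa and Rouault \cite{BGR} treated one quadratic form with bounded $f$ and $g$, along subsequences on which the extreme eigenvalues converge. Bercu, Bony and Bruneau \cite{BBB} proved this convergence for continuous $f$ and $g$, and identified the limits by means of semi-infinite Toeplitz operators. See also \cite{DV} for the process-level LDP, \cite{GRZ} for a functional LDP built on the eigenvalues of $T_n(f)$, and \cite{SKT,RS} for some statistics of long-memory processes, such as those arising from the exact likelihood. To our knowledge, two questions remained unanswered. One is the joint LDP for several integrated periodograms with a general $f$, even a continuous one. The G\"artner--Ellis theorem does not give it, since the limiting cumulant generating function need not be steep. The other is the LDP in the compensated case $\alpha+\beta=0$ of \eqref{eq:LM}.

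Our main result addresses both. It is an LDP for the random measure $wI_n\dd m$, where $w$ is a product of power singularities and of a factor with logarithm in $\VMO$, and where $fw$ is bounded and has limits at the singular points. The choice $w=1$ covers all bounded spectral densities, and the choice $w=1/f$ covers the standard long-memory models. It has a statistical consequence that the central limit theorem does not reveal: in the one-parameter model of \cite{BBE}, the Whittle estimator ceases to be Bahadur efficient when the memory exponent exceeds
\[
\alpha^*=\tfrac2\pi\arccos\big(e^{-1/2}\big)=0.585\ldots
\]
The proof rests on two observations. By M\"obius invariance, a finite interval is no worse than a half-line for a pure power singularity, and this determines the limit of the largest eigenvalue. By spectral factorization, several transients at the end of the sample can be merged into one at no extra cost, and this makes the rate function convex.

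\section{Model setting and main result}\label{sec:setup}
Put $z=e^{\ii\lambda}$. The norm of the complex space $L^2=L^2(m)$ is $\norm\cdot$, and $\Rr\subset L^2$ is the set of functions with real Fourier coefficients. For $1\le n\le\infty$, the operator $P_n$ keeps the Fourier coefficients of index $0\le t<n$ and deletes the others. Let $\Cc$ be the space of even real continuous functions on $\T$. Let $\Mm$ be the set of finite even nonnegative measures on $\T$, with the weak topology. We write $\nu(h)=\int h\dd\nu$.

A sequence $(\nu_n)$ satisfies the LDP at speed $n$ with rate function $J$ if
\[
\liminf_n\frac1n\log\PP(\nu_n\in O)\ge-\inf_OJ,\qquad
\limsup_n\frac1n\log\PP(\nu_n\in F)\le-\inf_FJ
\]
for open $O$ and closed $F$. The rate function is \emph{good} if its sublevel sets are compact. An integrable function is in $\VMO$ if its mean oscillation over arcs tends to zero uniformly with their length.

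We study the random measure
\[
\nu_n=w\,I_n\,m\in\Mm
\]
under the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $w=e^{v}\prod_{j=1}^r|z-e^{\ii\lambda_j}|^{\alpha_j}$, where $r\ge0$, the points $\lambda_j$ are distinct, $0<|\alpha_j|<1$, and $v\in\VMO$ is real. Both $v$ and the product are even.
\item\label{A2} The function $\varphi:=fw$ is bounded and has a limit at each $\lambda_j$.
\end{enumerate}
We call $\lambda_1,\dots,\lambda_r$ the singular points. Set $\gamma(\lambda_j)=\cos(\pi\alpha_j/2)$, and $\gamma(\lambda)=1$ at all other points. Define
\[
\overline\varphi(\lambda)=\lim_{\delta\downarrow0}\ \esssup_{|\mu-\lambda|<\delta}\varphi(\mu),
\qquad
\kappa(\lambda)=\frac{\overline\varphi(\lambda)}{\gamma(\lambda)^2}.
\]
The function $\kappa$ is even, bounded and upper semicontinuous, and $\varphi\le\kappa$ a.e. The operators
\[
G_n\xi=\sqrt w\,P_n\big(\sqrt f\,\xi\big),\qquad G=G_\infty,
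\]
are uniformly bounded on $L^2$ by Lemma~\ref{lem:HS}. For a measurable function $h$ that is bounded above, let
\[
\Nn(h)=\sup_{\norm\xi\le1}\int h\,|G\xi|^2\dd m\in[0,\infty).
\]
If $h$ is even, the supremum may be restricted to $\xi\in\Rr$. Indeed, for $\xi_1,\xi_2\in\Rr$ the even part of $|G(\xi_1+\ii\xi_2)|^2$ is $|G\xi_1|^2+|G\xi_2|^2$.

Finally, let $K(\rho)=\int(\rho-1-\log\rho)\dd m$ and
\begin{equation}\label{eq:J}
J(\nu)=\frac12\inf\Big\{K(\rho)+\norm\xi^2+\int\frac{\dd\eta}{\kappa}\ :\ \nu=\big(\rho\varphi+|G\xi|^2\big)m+\eta\Big\}.
\end{equation}
The infimum runs over even positive $\rho\in L^1$, $\xi\in\Rr$ and $\eta\in\Mm$, with $1/0=\inf\emptyset=\infty$.

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $h\in\Cc$, the positive part of the largest eigenvalue of $T_n(f)T_n(hw)$ converges to $\Nn(h)$. Moreover $h\kappa\le\Nn(h)$ everywhere.
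\item The sequence $(\nu_n)$ satisfies the LDP in $\Mm$ at speed $n$ with the rate function $J$, which is convex and good. The infimum in \eqref{eq:J} is attained whenever it is finite.
\item For $\nu\in\Mm$,
\begin{equation}\label{eq:dual}
J(\nu)=\frac12\sup\Big\{\nu(h)+\int\log(1-h\varphi)\dd m\ :\ h\in\Cc,\ \Nn(h)\le1\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

The three terms of \eqref{eq:J} describe three ways of producing a deviation. The spectral density may be multiplied by $\rho$ throughout the sample, at the Itakura--Saito cost $K(\rho)$. A transient of size $\sqrt n$ may be placed at one end of the sample, at the Cameron--Martin cost $\norm\xi^2$. Finally, energy may be concentrated in narrow frequency bands, at a linear cost. At a singular point, slow transients at the end of the sample reduce this last cost by the factor $\cos^2(\pi\alpha_j/2)$.

\begin{corollary}\label{cor:main}
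\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Assume \ref{A1} and \ref{A2}, and let $\mathbf h=(h_1,\dots,h_p)\in\Cc^p$. Then $\int\mathbf h\,wI_n\dd m$ satisfies the LDP in $\R^p$ at speed $n$ with the good rate function
\[
y\longmapsto\frac12\sup\Big\{t\cdot y+\int\log(1-\varphi\;t\cdot\mathbf h)\dd m\ :\ t\in\R^p,\ \Nn(t\cdot\mathbf h)\le1\Big\}.
\]
\item Let $f\in L^1$ be any spectral density. The measures $I_nm$ satisfy an LDP at speed $n$ with a good rate function if and only if $f\in L^\infty$. In that case \textup{(a)}, with $w=1$ and $h_k=\cos((k-1)\lambda)$, is the joint LDP of the first $p$ sample autocovariances.
\item For fractional Gaussian noise with Hurst index $(1+\alpha)/2$, $0<\alpha<1$, the statistic $\int (I_n/f)\dd m$ has the rate function
\[
y\longmapsto
\begin{cases}
\frac12(y-1-\log y),&0<y\le\sin^{-2}(\pi\alpha/2),\\[2pt]
\frac12\,y\cos^2(\pi\alpha/2)+\log\sin(\pi\alpha/2),&y>\sin^{-2}(\pi\alpha/2),
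\end{cases}
\]
with the value $+\infty$ for $y\le0$.
\end{enumerate}
\end{corollary}

In the setting \eqref{eq:LM}, suppose that $L_f$ and $L_g$ are continuous away from $0$ and that $L_f>0$. Then $w=1/f$ satisfies \ref{A1} and \ref{A2}, by Lemma~\ref{lem:slow}. Part (a) with $h=fg$ therefore applies to $\int gI_n\dd m$ if $\alpha+\beta<0$, or if $\alpha+\beta=0$ and $L_fL_g$ has a finite limit at $0$. For $p=1$, $w=1$ and continuous $f$, part (a) is the LDP of \cite{BGR,BBB}.

No regularity of $\varphi$ is required away from the singular points. In contrast, the condition $v\in\VMO$ cannot be replaced by $v\in L^\infty$.

\begin{proposition}\label{prop:counter}
There is a spectral density with $\frac12\le f\le2$ for which $\int(I_n/f)\dd m$ satisfies no LDP at speed $n$.
\end{proposition}

We give the statistical application first. Its proof uses the estimates of Sections~\ref{sec:proofs} and~\ref{sec:tech}, which do not depend on it.

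\section{Application to the Whittle estimator}\label{sec:whittle}
Let $s(\lambda)$ be either $|\lambda|$ or $|1-e^{\ii\lambda}|$, and consider the model
\[
f_\alpha=s^{-\alpha}L,\qquad \alpha\in\mathcal A=[a,b]\subset[0,1).
\]
The Whittle estimator $\widehat\alpha_n$ minimizes over $\mathcal A$ the contrast
\[
Q_n(\alpha)=\int\Big(\log f_\alpha+\frac{I_n}{f_\alpha}\Big)\dd m .
\]
The first choice of $s$ gives the model of \cite[Section~3]{BBE}. For the second, $\int\log s\dd m=0$, so $\widehat\alpha_n$ does not change when $L$ is multiplied by a constant. This case includes the FARIMA$(0,\alpha/2,0)$ model with unknown variance.

The Fisher information per observation is $\mathcal I=\frac12\int\log^2s\dd m$. For smooth $L$, the estimator is asymptotically normal with the efficient variance $1/\mathcal I$; see \cite{FT86,Dah}. Following Bahadur \cite{Bah}, we say that $\widehat\alpha_n$ is \emph{Bahadur efficient} at the true value $\alpha_0$ if
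\[
\mathcal B(\alpha_0):=\lim_{\eps\downarrow0}\ \lim_{n\to\infty}\ \frac{-1}{n\eps^2}\log\PP\big(|\widehat\alpha_n-\alpha_0|\ge\eps\big)
\]
equals $\mathcal I/2$.

\begin{proposition}\label{prop:whittle}
Let $L$ be even, positive and continuous on $\T\setminus\{0\}$, and slowly varying at $0$. Let $f=f_{\alpha_0}$ with $a<\alpha_0<b$, and define $\Nn$ with $w=1/f$. For $\eps\ne0$ with $a<\alpha_0+\eps<b$, put
\[
h_\eps=-\eps\,s^{\eps}\log s,\qquad y_\eps=-\eps\int\log s\dd m .
\]
Then
\begin{equation}\label{eq:R}
\lim_{n\to\infty}\frac{-1}{n}\log\PP\Big(\frac{\widehat\alpha_n-\alpha_0}{\eps}\ge1\Big)
=R(\eps):=\frac12\sup_{0\le t<1/\Nn(h_\eps)}\Big\{ty_\eps+\int\log(1-th_\eps)\dd m\Big\}.
\end{equation}
With $\tau=\min\{1,\ e\cos^2(\pi\alpha_0/2)\}$, we have
\begin{equation}\label{eq:local}
\lim_{\eps\uparrow0}\frac{R(\eps)}{\eps^2}=\frac{\mathcal I}2,
\qquad
\mathcal B(\alpha_0)=\lim_{\eps\downarrow0}\frac{R(\eps)}{\eps^2}=\frac{\mathcal I}2\,\tau(2-\tau).
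\end{equation}
In particular, $\widehat\alpha_n$ is Bahadur efficient at $\alpha_0$ if and only if $\alpha_0\le\alpha^*$.
\end{proposition}

\begin{proof}
The derivative $Q_n'(\alpha)=\int\log s\,(I_n/f_\alpha-1)\dd m$ is almost surely strictly increasing, and $-\eps Q_n'(\alpha_0+\eps)=\nu_n(h_\eps)-y_\eps$. The event in \eqref{eq:R} is therefore $\{\nu_n(h_\eps)\ge y_\eps\}$. Moreover
\[
y_\eps-\int h_\eps\dd m=\eps\int(s^\eps-1)\log s\dd m>0 .
\]
We have $\sup h_\eps>0$, because $s$ takes values on both sides of $1$. For $\eps>0$ the function $h_\eps$ is continuous. For $\eps<0$ it tends to $-\infty$ at $0$, and $|h_\eps|$ is regularly varying there with index $\eps>-1$. Lemma~\ref{lem:tail} now gives \eqref{eq:R}.

Let $D_\eps(t)$ be the expression in braces in \eqref{eq:R}, and let $V=2\mathcal I$. Since $h_\eps=-u\log u$ with $u=s^\eps$, we have $h_\eps\le1/e$, so $D_\eps$ is well defined on $[0,e)$. As $\eps\to0$,
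\[
y_\eps-\int h_\eps\dd m\sim V\eps^2,\qquad\int h_\eps^2\dd m\sim V\eps^2,\qquad\int|h_\eps|^3\dd m=O(|\eps|^3).
\]
Using $|\log(1-x)+x+x^2/2|\le C|x|^3$ for $x\le2/e$, we get
\[
\eps^{-2}D_\eps(t)\longrightarrow V\,(t-t^2/2)\qquad\text{uniformly in }t\in[0,2].
\]
By concavity, $D_\eps$ decreases beyond $t=2$ when $\eps$ is small. Hence, if $\Nn(h_\eps)\to N$ as $\eps\to0$ from one side, then from that side
\begin{equation}\label{eq:local2}
\frac{R(\eps)}{\eps^2}\longrightarrow\frac V4\,t_0(2-t_0),\qquad t_0=\min\{1,1/N\}.
\end{equation}

For $\eps<0$, the function $h_\eps$ is positive only where $s>1$. Thus $\Nn(h_\eps)\le\norm G^2\sup h_\eps\to0$ as $\eps\uparrow0$, and $t_0=1$.

For $\eps\downarrow0$ we claim that
\begin{equation}\label{eq:Nlimit}
\Nn(h_\eps)\longrightarrow\frac{\kappa(0)}e=\frac1{e\cos^2(\pi\alpha_0/2)} .
\end{equation}
The functions $h_\eps$ are uniformly bounded. With $k=e^{1/\eps}$ we have $s(x/k)^\eps\to1/e$, and so $h_\eps(x/k)\to1/e$, for every $x\neq0$. Lemma~\ref{lem:bubble} gives the lower bound in \eqref{eq:Nlimit}.

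For the upper bound, take any sequence $\eps\downarrow0$ and vectors $\xi_\eps$ with $\norm{\xi_\eps}\le1$ and $\int h_\eps|G\xi_\eps|^2\dd m=\Nn(h_\eps)+o(1)$. Along a subsequence $\xi_\eps\wto\xi$ weakly, and then $\limsup\norm{\xi_\eps-\xi}\le1$. Since $h_\eps\to0$ pointwise, $\norm{h_\eps G\xi}\to0$. Therefore
\[
\Nn(h_\eps)=\int h_\eps|G(\xi_\eps-\xi)|^2\dd m+o(1)\le\frac1e\norm{G(\xi_\eps-\xi)}^2+o(1)\le\frac{\kappa(0)}e+o(1).
\]
The last step is Proposition~\ref{prop:conc}(b) with $h=1$ and $c=\kappa(0)$. This proves \eqref{eq:Nlimit}, so $t_0=\tau$ in \eqref{eq:local2}. Finally, the two-sided event has exponential rate $\min\{R(\eps),R(-\eps)\}$, and \eqref{eq:local} follows.
\end{proof}

\begin{remark}
The efficiency $\tau(2-\tau)$ does not depend on $L$, and it tends to $0$ as $\alpha_0\to1$. The loss comes from frequencies of order $e^{-1/\eps}$, so the order of the limits defining $\mathcal B$ matters.

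The loss is a defect of the estimator, and the value $\mathcal I/2$ can be approached for every $\alpha_0$. Put $\ell_M=\max(\log s,-M)$ with $M>0$. Estimate $\alpha_0$ by the point of $\mathcal A$ at which the increasing function $\alpha\mapsto\int\ell_M(I_n/f_\alpha-1)\dd m$ is closest to zero. The proof above applies with $h_\eps=-\eps s^\eps\ell_M$ and $y_\eps=-\eps\int\ell_M\dd m$. Now $\sup h_\eps=O(|\eps|)$ on both sides, so the constraint on $t$ disappears in the limit. The double limit equals $(\int\ell_M\log s\dd m)^2/(4\int\ell_M^2\dd m)$, which tends to $\mathcal I/2$ as $M\to\infty$.
\end{remark}

\section{Proof of the main result}\label{sec:proofs}
\subsection*{Proof strategy}
We write $\nu_n(h)$ as a quadratic form in white noise and find the limit of its largest eigenvalue. This yields the upper bound with the rate \eqref{eq:dual}. A change of measure yields a lower bound in terms of $\rho$ and $\xi$. Convex duality shows that the two bounds agree. The separation of the two ends of the sample is borrowed from the finite section method (see \cite{BS,BBB}). The treatment of the remaining part follows the pattern of concentration-compactness \cite{Lions}.

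Set $\Pi_n=\sqrt w\,P_n\,w^{-1/2}$, so that $G_n=\Pi_n\sqrt\varphi$. For $h\in\Cc$ let
\[
B_n=G_n^*\,h\,G_n,\qquad B=G^*\,h\,G .
\]
These operators are self-adjoint, uniformly bounded and preserve $\Rr$. The rank of $B_n$ is at most $n$. By Lemma~\ref{lem:HS}, $B_n\to B$ strongly. We write $\Phi_n=n^{-1}|\sum_{t<n}z^t|^2$ for the Fej\'er kernel, and convolutions are taken with respect to $m$.

We realize $X_t=\sum_jc_{t-j}W_j$, where the $c_j$ are the Fourier coefficients of $\sqrt f$ and the $W_j$ are independent standard normal variables. Operators of finite rank act on the formal series $W=\sum_jW_jz^j$.

\begin{proposition}[Quadratic form representation]\label{prop:rep}
For $h\in\Cc$,
\[
\nu_n=n^{-1}|G_nW|^2m,\qquad n\,\nu_n(h)=\langle B_nW,W\rangle .
\]
The nonzero eigenvalues of $B_n$ are those of $T_n(f)T_n(hw)$. Moreover, in trace norm,
\begin{equation}\label{eq:S1}
\norm{B_n-P_n\,h\varphi\,P_n}_{S_1}=o(n).
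\end{equation}
\end{proposition}

\begin{proof}
The first two identities follow from $G_nW=\sqrt w\sum_{t=0}^{n-1}X_tz^t$. Regard $A=P_n\sqrt f$ as a map from $L^2$ to $\mathbb C^n$. Then $B_n=A^*T_n(hw)A$ and $AA^*=T_n(f)$, which gives the statement on eigenvalues. Next, $P_nh\varphi P_n=(\sqrt\varphi P_n)^*h(\sqrt\varphi P_n)$. Both $G_n$ and $\sqrt\varphi P_n$ have Hilbert--Schmidt norm $O(\sqrt n)$. Their difference has Hilbert--Schmidt norm $o(\sqrt n)$ by Lemma~\ref{lem:bulk}. This proves \eqref{eq:S1}.
\end{proof}

\subsection{Control of the largest eigenvalue}\label{subsec:top}
Let $(n_k)$ be either a sequence of positive integers or the constant sequence $\infty$. We call a sequence $(\zeta_k)$ in $L^2$ \emph{escaping} if $\zeta_k\wto0$ and, in the first case, also $z^{-n_k}\zeta_k\wto0$. Escaping sequences are bounded. They remain escaping after multiplication by a fixed bounded function.

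\begin{proposition}[Escaping sequences]\label{prop:conc}
Let $h\in\Cc$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $h\kappa\le\Nn(h)$ everywhere.
\item If $c\ge0$, $h\kappa\le c$ and $(\zeta_k)$ is escaping, then
\[
\int h\,|G_{n_k}\zeta_k|^2\dd m\le c\norm{\zeta_k}^2+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Lemma~\ref{lem:HS}, $z^{-k}G(z^k\xi)\to\sqrt\varphi\,\xi$ as $k\to\infty$. Hence $\int h\varphi|\xi|^2\dd m\le\Nn(h)\norm\xi^2$ for all $\xi$, that is, $h\varphi\le\Nn(h)$ a.e. Since $h$ is continuous and $\Nn(h)\ge0$, we get $h\overline\varphi\le\Nn(h)$ everywhere. At the singular points, apply Lemma~\ref{lem:bubble} with $h_k=h$.

(b) Fix $\delta>0$. Each $\lambda\in\T$ lies in a short open arc $A$ whose closure contains no singular point except possibly $\lambda$, and for which
\[
\big(\sup_Ah_+\big)\big(\esssup_A\varphi\big)\,\gamma(\lambda)^{-2}\le c+\delta .
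\]
Choose a finite subcover $(A_i)$, with associated points $\mu_i$. Choose continuous functions $\chi_i\ge0$ supported in $A_i$ with $\sum_i\chi_i^2=1$. Put $y_k=\sqrt\varphi\,\zeta_k$. By the commutator estimate \eqref{eq:comm} and Lemma~\ref{lem:local},
\begin{align*}
\int h\,|G_{n_k}\zeta_k|^2\dd m
&\le\sum_i\big(\sup_{A_i}h_+\big)\norm{\chi_i\Pi_{n_k}y_k}^2
=\sum_i\big(\sup_{A_i}h_+\big)\norm{\Pi_{n_k}(\chi_iy_k)}^2+o(1)\\
&\le\sum_i\big(\sup_{A_i}h_+\big)\gamma(\mu_i)^{-2}\norm{\chi_i\sqrt\varphi\,\zeta_k}^2+o(1)
\le(c+\delta)\norm{\zeta_k}^2+o(1).
\end{align*}
Since $\delta$ is arbitrary, (b) follows.
\end{proof}

\begin{proposition}[Largest eigenvalue]\label{prop:top}
For $h\in\Cc$, the quantity $\Nn_n(h):=\sup_{\norm\xi\le1}\langle B_n\xi,\xi\rangle$ converges to $\Nn(h)$.
\end{proposition}

\begin{proof}
Strong convergence gives $\liminf\Nn_n(h)\ge\Nn(h)$. For the converse, introduce the time reversal $(U_n\xi)(\lambda)=e^{\ii(n-1)\lambda}\xi(-\lambda)$. It is a unitary involution, and $U_n\to0$ in the weak operator topology. It commutes with $P_n$ and with multiplication by even functions, hence with $B_n$.

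Let $\norm{\xi_n}\le1$. Every subsequence has a further subsequence along which $\xi_n\wto\xi'$ and $U_n\xi_n\wto\xi''$. Write
\[
\xi_n=\xi'+U_n\xi''+\zeta_n .
\]
Then $\zeta_n\wto0$ and $U_n\zeta_n\wto0$, so $(\zeta_n)$ is escaping. Since $B_n\xi'$ and $B_n\xi''$ converge in norm,
\[
\langle B_n\xi',U_n\xi''+\zeta_n\rangle\to0,\qquad
\langle B_nU_n\xi'',\zeta_n\rangle=\langle B_n\xi'',U_n\zeta_n\rangle\to0 .
\]
The same holds with the identity in place of $B_n$. Therefore
\begin{align*}
\langle B_n\xi_n,\xi_n\rangle&=\langle B\xi',\xi'\rangle+\langle B\xi'',\xi''\rangle+\langle B_n\zeta_n,\zeta_n\rangle+o(1),\\
\norm{\xi_n}^2&=\norm{\xi'}^2+\norm{\xi''}^2+\norm{\zeta_n}^2+o(1).
\end{align*}
By Proposition~\ref{prop:conc}, $\langle B_n\zeta_n,\zeta_n\rangle\le\Nn(h)\norm{\zeta_n}^2+o(1)$. Thus $\langle B_n\xi_n,\xi_n\rangle\le\Nn(h)+o(1)$.
\end{proof}

\subsection{The rate function}\label{subsec:rate}
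Define $J_1$ as in \eqref{eq:J}, but with the additional restrictions $\eta=0$ and $\rho\in L^\infty$. For $h\in\Cc$ put
\[
\Lambda(h)=-\int\log(1-h\varphi)\dd m\quad\text{if }\Nn(h)\le1,\qquad\Lambda(h)=\infty\quad\text{otherwise}.
\]

\begin{proposition}[Convexity and duality]\label{prop:rate}
The function $J$ is convex and good, and the infimum defining it is attained when finite. Formula \eqref{eq:dual} holds, and it remains true with the constraint $\Nn(h)<1$. For every open $O\subset\Mm$ we have $\inf_OJ_1=\inf_OJ$.
\end{proposition}

\begin{proof}
\emph{Convexity.} Take two triples $(\rho_i,\xi_i,\eta_i)$ and weights $t_1,t_2\ge0$ with $t_1+t_2=1$. Average the $\rho_i$ and the $\eta_i$, and merge $\sqrt{t_1}\,\xi_1$ and $\sqrt{t_2}\,\xi_2$ by Lemma~\ref{lem:merge}. The new triple represents the average of the two measures, and its cost is at most the average cost. So $J$ and $J_1$ are convex.

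\emph{Compactness.} Since $1/\kappa$ is even and lower semicontinuous,
\begin{equation}\label{eq:lsc}
\int\frac{\dd\eta}\kappa=\sup\{\eta(h):h\in\Cc,\ h\ge0,\ h\kappa\le1\},\qquad\eta\in\Mm .
\end{equation}
Consider triples $(\rho_k,\xi_k,\eta_k)$ whose costs $K(\rho_k)+\norm{\xi_k}^2+\int\dd\eta_k/\kappa$ have upper limit at most $C<\infty$. We show that a subsequence of the associated measures converges to a measure represented by a triple of cost at most $C$. This proves goodness, and also attainment.

We have $\int\rho_k\dd m\le2K(\rho_k)+2$, and $\kappa$ is bounded. So all masses are bounded, and we may pass to a subsequence along which the three costs, the numbers $\int\rho_k\dd m$, and the measures $\rho_k\varphi m$, $|G\xi_k|^2m$ and $\eta_k$ converge, and $\xi_k\wto\xi$.

If $\eta'=\lim\eta_k$, then $\int\dd\eta'/\kappa\le\lim\int\dd\eta_k/\kappa$ by \eqref{eq:lsc}.

By weak convergence, $|G\xi_k|^2m\to|G\xi|^2m+\eta''$, where $\eta''=\lim|G(\xi_k-\xi)|^2m$. Proposition~\ref{prop:conc}(b) and \eqref{eq:lsc} give
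\[
\int\frac{\dd\eta''}\kappa\le\lim\norm{\xi_k-\xi}^2=\lim\norm{\xi_k}^2-\norm\xi^2 .
\]

Koml\'os' theorem \cite{Kom} states that a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. Let $\bar\rho_k\to\rho$ be such means. By dominated convergence, $(\rho-\bar\rho_k)_+\to0$ in $L^1$. Hence $\lim\rho_k\varphi m=\rho\varphi m+\eta'''$, where $\eta'''=\lim(\bar\rho_k-\rho)_+\varphi m$. Since $\varphi\le\kappa$ a.e., \eqref{eq:lsc} gives $\int\dd\eta'''/\kappa\le\lim\int(\bar\rho_k-\rho)\dd m$. The functions $\log_+\bar\rho_k$ are uniformly integrable, so Fatou's lemma gives $\limsup\int\log\bar\rho_k\dd m\le\int\log\rho\dd m$. Consequently
\[
K(\rho)+\int\frac{\dd\eta'''}\kappa\le\liminf K(\bar\rho_k)\le\lim K(\rho_k).
\]
The triple $(\rho,\xi,\eta'+\eta''+\eta''')$ has the required properties.

\emph{Duality.} For $h\in\Cc$, the quantity $\sup_\nu\{\nu(h)-2J(\nu)\}$ equals
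\[
\sup_\rho\int\big(1+\log\rho-(1-h\varphi)\rho\big)\dd m
+\sup_\xi\big(\langle B\xi,\xi\rangle-\norm\xi^2\big)
+\sup_\eta\int\Big(h-\frac1\kappa\Big)\dd\eta .
\]
If $\Nn(h)>1$, the second term is infinite. If $\Nn(h)\le1$, then $h\kappa\le1$ by Proposition~\ref{prop:conc}(a), so the last two terms vanish. The first term is then $\Lambda(h)$, and it is approached by the bounded functions $\rho=\min\{M,(1-h\varphi)^{-1}\}$ as $M\to\infty$. Thus $2J$ and $2J_1$ have the same convex conjugate $\Lambda$.

Extend $J$ and $J_1$ by $+\infty$ to the even signed measures, with the weak topology defined by $\Cc$. By the Fenchel--Moreau theorem, the conjugate of $\Lambda$ equals $2J$, and it also equals the lower semicontinuous envelope of $2J_1$. This gives \eqref{eq:dual} and the statement on open sets. Finally, for $0<t<1$, concavity shows that the expression in \eqref{eq:dual} at $th$ is at least $t$ times its value at $h$. So the constraint may be made strict.
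\end{proof}

\subsection{Change of measure}\label{subsec:tilt}
Let $\xi\in\Rr$, and let $\rho$ be even and bounded with $K(\rho)<\infty$. Let $\widetilde\PP_n$ be the law under which $W$ is Gaussian with mean $\sqrt n\,\xi$ and covariance operator $S_n=I+P_n(\rho-1)P_n$. Thus the block $(W_0,\dots,W_{n-1})$ has covariance matrix $T_n(\rho)$.

\begin{proposition}[Lower bound]\label{prop:tilt}
Under $\widetilde\PP_n$, the measure $\nu_n$ converges in probability to $(\rho\varphi+|G\xi|^2)m$. If $E_n$ are events with $\widetilde\PP_n(E_n)\to1$, then
\[
\liminf_n\frac1n\log\PP(E_n)\ge-\frac12\big(K(\rho)+\norm\xi^2\big).
\]
\end{proposition}

\begin{proof}
Let $h\in\Cc$. By \eqref{eq:S1}, the mean of $\nu_n(h)$ under $\widetilde\PP_n$ is
\[
\frac1n\Tr(B_nS_n)+\langle B_n\xi,\xi\rangle=\frac1n\Tr\big(T_n(h\varphi)T_n(\rho)\big)+\langle B\xi,\xi\rangle+o(1).
\]
The first term on the right is $\int h\varphi\,(\Phi_n*\rho)\dd m$, which tends to $\int h\varphi\rho\dd m$. The variance is
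\[
2n^{-2}\Tr\big((B_nS_n)^2\big)+4n^{-1}\langle S_nB_n\xi,B_n\xi\rangle=O(n^{-1}).
\]
This proves the convergence. The relative entropy of $\widetilde\PP_n$ with respect to $\PP$ is
\[
\mathrm{Ent}_n=\tfrac12\big(\Tr T_n(\rho)-n-\log\det T_n(\rho)+n\norm\xi^2\big)\le\tfrac n2\big(K(\rho)+\norm\xi^2\big),
\]
by Szeg\H{o}'s inequality $\log\det T_n(\rho)\ge n\int\log\rho\dd m$. We conclude with the entropy inequality $-\widetilde\PP_n(E_n)\log\PP(E_n)\le\mathrm{Ent}_n+\log2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Part (i) follows from Propositions~\ref{prop:rep}, \ref{prop:conc}(a) and~\ref{prop:top}. Part (iii) and the properties of $J$ are in Proposition~\ref{prop:rate}. For an open set $O$, Propositions~\ref{prop:tilt} and~\ref{prop:rate} give
\[
\liminf_n\frac1n\log\PP(\nu_n\in O)\ge-\inf_OJ_1=-\inf_OJ .
\]

It remains to prove the upper bound. Let $h\in\Cc$ with $\Nn(h)<1$. By (i), a fixed compact subinterval of $(-\infty,1)$ contains the essential range of $h\varphi$ and, for large $n$, the spectrum of $B_n$. By \eqref{eq:S1} and Szeg\H{o}'s theorem for bounded symbols \cite{GS},
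\[
\frac1n\Tr B_n^l=\frac1n\Tr T_n(h\varphi)^l+o(1)\longrightarrow\int(h\varphi)^l\dd m,\qquad l\ge1 .
\]
Approximate $\log(1-x)$ uniformly on that interval by polynomials vanishing at $0$. Since $B_n$ has rank at most $n$, we obtain
\begin{equation}\label{eq:cgf}
\frac1n\log\E\,e^{n\nu_n(h)/2}=-\frac1{2n}\Tr\log(I-B_n)\longrightarrow\frac12\Lambda(h).
\end{equation}
On compact sets, the large deviation upper bound always holds with the convex conjugate of the upper limit of the normalized cumulant generating functions \cite[Theorem~4.5.3]{DZ}. By \eqref{eq:cgf} and Proposition~\ref{prop:rate}, that conjugate is at least $J$. Taking for $h$ a small positive constant in \eqref{eq:cgf} gives $\PP(\nu_n(\T)>M)\le e^{n(C-hM/2)}$ for large $n$. Hence $(\nu_n)$ is exponentially tight, and the upper bound extends to closed sets.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:main}}
\begin{proof}
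(a) The contraction principle gives an LDP with the good rate function $J_{\mathbf h}(y)=\min\{J(\nu):\nu(\mathbf h)=y\}$. It is convex, and the conjugate of $2J_{\mathbf h}$ is $t\mapsto\Lambda(t\cdot\mathbf h)$. The Fenchel--Moreau theorem gives the formula.

(b) If $f$ is bounded, Theorem~\ref{thm:main} applies with $w=1$. Otherwise $\norm{T_n(f)}\ge\sup\Phi_n*f\to\infty$. The variable $\int I_n\dd m$ stochastically dominates $\norm{T_n(f)}W_0^2/n$. Hence $n^{-1}\log\PP(\int I_n\dd m\ge M)\to0$ for every $M$, which rules out a good rate function.

(c) Here $f$ is a multiple of the function $\omega_\alpha$ of Lemma~\ref{lem:segment}. With $w=1/f$, that lemma gives $\Nn(1)\le\cos^{-2}(\pi\alpha/2)$, and Theorem~\ref{thm:main}(i) gives equality. By (a), the rate function is $\frac12\sup\{ty+\log(1-t):t\le\cos^2(\pi\alpha/2)\}$, which is the stated formula.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:counter}}
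\begin{proof}
For bounded $u$ and $n\le\infty$, let $\beta_n(u)$ be the norm of $(I-P_n)uP_n$ on $L^2$. It is a seminorm in $u$, and it is at most $\min\{\norm u_\infty,\sqrt n\,\norm u\}$. For continuous even $u$,
\[
\beta_n(u)\to\beta_\infty(u),\qquad\beta_\infty(z^nu)\to0 .
\]
It suffices to check this for even trigonometric polynomials. For these and for large $n$, the operator $(I-P_n)uP_n$ is the orthogonal sum of two copies of the nonzero part of $(I-P_\infty)uP_\infty$, and $z^nu$ is analytic.

We construct $u=\sum_ku_k$ with $u_k=(z^{n_k}+z^{-n_k})\chi_k$, starting from $\delta_1=1$. At step $k$, make the following choices in order.
\begin{itemize}
\item An even continuous $\chi_k:\T\to[0,1]$, with compact support in $\{0<|\lambda|<\delta_k\}$, equal to $1$ on some arc.
\item A polynomial $p_k$ in $z$ with $\norm{p_k}=1$ and $\norm{p_k\mathbf 1_{\{\chi_k\ne1\}}}\le0.01$.
\item An integer $n_k>\max(k,\deg p_k)$ with $\beta_\infty(z^{n_k}\chi_k)\le2^{-k}/10$.
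\item An integer $n_k'>n_k$ with $\beta_{n_k'}(u_1+\dots+u_k)\le\beta_\infty(u_1+\dots+u_k)+0.1$.
\item A number $0<\delta_{k+1}\le\min\{\delta_k,1/(400n_k')\}$ such that $\chi_k=0$ on $[-\delta_{k+1},\delta_{k+1}]$.
\end{itemize}
The $\chi_k$ have disjoint supports. So $|u|\le2$, and $\beta_\infty(u_1+\dots+u_k)\le\norm{\sum_{i\le k}z^{-n_i}\chi_i}_\infty+0.1\le1.1$. Also $\sqrt{n_k'}\,\norm{\sum_{i>k}u_i}\le0.1$. Hence $\beta_{n_k'}(u)\le1.3$. On the other hand, $\norm{up_k-(z^{n_k}+z^{-n_k})p_k}\le0.04$. The two functions $z^{\pm n_k}p_k$ are orthogonal to each other and to the range of $P_{n_k}$. Hence $\beta_{n_k}(u)\ge\sqrt2-0.04>1.37$.

Let $w=1+u/100$ and $f=1/w$. The largest eigenvalue $N_n$ of $T_n(f)T_n(w)$ is the squared norm of $P_n$ on $L^2(w)$. It equals $(1-a_n^2)^{-1}$, where $a_n$ is the cosine of the angle in $L^2(w)$ between the range and the kernel of $P_n$. For $p$ in the range and $q$ in the kernel, $\int p\bar qw\dd m=\langle up,q\rangle/100$. Thus $\beta_n(u)/102\le a_n\le\beta_n(u)/98$. Since $1.3/98<1.37/102$, we get $N':=\liminf N_n<N'':=\limsup N_n<\infty$.

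The variable $Y_n=\int(I_n/f)\dd m$ is $n^{-1}$ times a sum of $n$ independent $\chi^2_1$ variables with nonnegative coefficients, the largest of which is $N_n$. Fix $t\in(1/N'',1/N')$. Keeping only the largest term, and using Chernoff's bound, we find respectively, for $y>0$,
\[
\limsup_n\frac1n\log\PP(Y_n\ge y+1)\ge-\frac{y+1}{2N''},\qquad
\liminf_n\frac1n\log\PP(Y_n>y)\le-\frac{ty+\log(1-tN')}2 .
\]
Under an LDP, this upper limit could not exceed this lower limit. For large $y$ it does.
\end{proof}

\section{Technical lemmas}\label{sec:tech}
We write $\widetilde u$ for the conjugate function of $u$, and refer to \cite{Gar} for Hardy spaces and outer functions. By Sarason's theorem \cite{Sar}, a real function is in $\VMO$ exactly when it equals $v_1+\widetilde v_2$ with $v_1,v_2$ real and continuous. In particular $\widetilde v\in\VMO$. Approximating $v_1$ and $v_2$, we see that for every $\delta>0$ there is a real trigonometric polynomial $p$ with
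\begin{equation}\label{eq:sarason}
v=p+v_1+\widetilde v_2,\qquad\norm{v_1}_\infty,\ \norm{v_2}_\infty\le\delta .
\end{equation}
A \emph{Helson--Szeg\H{o} weight} is a function $w=e^{u_1+\widetilde u_2}$ with $u_1,u_2$ real and bounded and $\norm{u_2}_\infty<\pi/2$. The Helson--Szeg\H{o} theorem \cite{HSz} states that then $w^{\pm1}\in L^1$ and $P_\infty$ is bounded on $L^2(w)$. Its proof gives
\begin{equation}\label{eq:HSz}
\norm{P_\infty}_{L^2(w)}\le e^{\norm{u_1}_\infty}/\cos\norm{u_2}_\infty .
\end{equation}
Indeed, with $\theta=\norm{u_2}_\infty$, the function $e^{\widetilde u_2}$ differs from the $H^1$ function $\cos\theta\,e^{\widetilde u_2-\ii u_2}$ by at most $\sin\theta\,e^{\widetilde u_2}$. So in $L^2(e^{\widetilde u_2})$ the cosine of the angle between the range and the kernel of $P_\infty$ is at most $\sin\theta$.

\begin{lemma}[Weighted projections]\label{lem:HS}
A weight satisfying \ref{A1} is a Helson--Szeg\H{o} weight. For any Helson--Szeg\H{o} weight $w$, the operators $\Pi_n=\sqrt wP_nw^{-1/2}$, $n\le\infty$, are uniformly bounded on $L^2$, and
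\[
\Pi_n\to\Pi_\infty,\qquad\Pi_n^*\to\Pi_\infty^*,\qquad z^{-n}\Pi_\infty z^n\to I\qquad\text{strongly}.
\]
If $\chi$ is continuous and $(y_k)$ is escaping, then
\begin{equation}\label{eq:comm}
\norm{\Pi_{n_k}(\chi y_k)-\chi\Pi_{n_k}y_k}\to0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\log|z-e^{\ii\lambda_j}|$ is the conjugate of a sawtooth function that is bounded by $\pi/2$ and smooth away from $\lambda_j$. Multiply the sawtooth by a smooth cutoff equal to $1$ near $\lambda_j$. This changes its conjugate by a smooth function. Taking cutoffs with disjoint supports, and $\delta<\frac\pi2(1-\max|\alpha_j|)$ in \eqref{eq:sarason}, proves the first claim.

Uniform boundedness follows from $P_n=P_\infty-z^nP_\infty z^{-n}$. The first and third limits are immediate on the dense set of functions $\sqrt w\,p$, where $p$ is a trigonometric polynomial. The second limit is the first one for the weight $1/w$.

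By uniform approximation, it suffices to prove \eqref{eq:comm} for $\chi=z^l$. The difference is then $\sqrt w$ times a sum of at most $2|l|$ monomials. Up to sign, their coefficients are Fourier coefficients of $y_k/\sqrt w$ whose indices are within $|l|$ of $0$ or of $n_k$. These tend to zero because $w^{-1/2}\in L^2$ and $(y_k)$ is escaping.
\end{proof}

For $n=\infty$ and power weights, the constant in the next lemma is classical \cite{HSz,GK}. We need the same constant for finite $n$, where the formula $P_n=P_\infty-z^nP_\infty z^{-n}$ would lose a factor. We obtain it from the conformal invariance of the Riesz energy, a device familiar from \cite{Lieb}.

\begin{lemma}[Sharp bound for a segment]\label{lem:segment}
Let $0<\alpha<1$ and $\omega_\alpha(\lambda)=|1-z|^2\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2-\alpha}$. Then $|1-z|^\alpha\omega_\alpha$ extends to a positive continuous function on $\T$. For all $n\le\infty$, the norm of $P_n$ on $L^2(\omega_\alpha)$ and on $L^2(1/\omega_\alpha)$ is at most $1/\cos(\pi\alpha/2)$.
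\end{lemma}

\begin{proof}
The first claim is clear from the series. For $\phi,\psi\in L^1\cap L^2(\R)$, write $\widehat\phi(x)=\int\phi(t)e^{\ii tx}\dd t$ and
\[
\mathcal E(\phi,\psi)=\int_\R\widehat\phi\,\overline{\widehat\psi}\,|x|^{-\alpha}\dd x=C_\alpha\iint\phi(t)\overline{\psi(t')}\,|t-t'|^{\alpha-1}\dd t\dd t' .
\]
Put $\theta=\pi\alpha/2$. We claim that
\begin{equation}\label{eq:angle}
|\mathcal E(\phi,\psi)|\le\sin\theta\;\mathcal E(\phi,\phi)^{1/2}\mathcal E(\psi,\psi)^{1/2}
\end{equation}
if $\phi$ vanishes on $(-\infty,0)$ and $\psi$ vanishes on $(0,\infty)$. In that case $F=\widehat\phi\,\overline{\widehat\psi}$ belongs to $H^1\cap H^\infty$ of the upper half-plane. So $\int F(x)(\delta-\ii x)^{-\alpha}\dd x=0$ for $\delta>0$, and by dominated convergence also for $\delta=0$. Therefore
\[
\mathcal E(\phi,\psi)=\int F(x)\,|x|^{-\alpha}\big(1-\cos\theta\,e^{\ii\theta\sgn x}\big)\dd x .
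\]
The last factor has modulus $\sin\theta$, and the Cauchy--Schwarz inequality gives \eqref{eq:angle}.

Now let $n<\infty$. Let $\phi$ and $\psi$ be bounded with compact support, with $\phi$ vanishing outside $(0,n)$ and $\psi$ vanishing on $(0,n)$. The map $M(t)=t/(n-t)$ sends $(0,n)$ onto $(0,\infty)$ and $\R\setminus[0,n]$ into $(-\infty,0)$. It satisfies
\[
|M(t)-M(t')|^2=M'(t)M'(t')\,|t-t'|^2,\qquad M'=(1+M)^2/n .
\]
Define $\phi^\sharp(M(t))=\phi(t)M'(t)^{-(1+\alpha)/2}$, and $\psi^\sharp$ likewise. These functions vanish near $-1$ and are $O(|1+y|^{-1-\alpha})$ at the point $y$, so they lie in $L^1\cap L^2$. A change of variables in the double integral shows that $\sharp$ preserves $\mathcal E$. Hence \eqref{eq:angle} holds for this pair too.

To a trigonometric polynomial $p=\sum p_tz^t$ associate the step function $\check p=\sum p_t\mathbf 1_{(t,t+1)}$. Periodization gives $\mathcal E(\check p,\check q)=\int_{-\pi}^\pi p\bar q\,\omega_\alpha\dd\lambda$. If $P_np=p$ and $P_nq=0$, then \eqref{eq:angle} yields, with norms in $L^2(\omega_\alpha)$,
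\[
\norm{p+q}^2\ge\norm p^2-2\sin\theta\,\norm p\norm q+\norm q^2\ge\cos^2\theta\,\norm p^2 .
\]
This is the bound on $L^2(\omega_\alpha)$ for finite $n$. The case $n=\infty$ follows by letting $n\to\infty$, and the bound on $L^2(1/\omega_\alpha)$ follows by duality.
\end{proof}

The factor $e^v$ is removed by interpolation, as in the work of Pattakos and Volberg \cite{PV} on the continuity of weighted norms.

\begin{lemma}[Local upper bound]\label{lem:local}
Assume \ref{A1}. Let $A$ be an arc of length less than $\pi$ containing a point $\mu$, and suppose that $\overline A$ contains no singular point except possibly $\mu$. If $(y_k)$ is escaping and vanishes outside $A$, then
\[
\norm{\Pi_{n_k}y_k}\le\gamma(\mu)^{-1}\norm{y_k}+o(1).
\]
\end{lemma}

\begin{proof}
Let $\alpha$ be the exponent of $w$ at $\mu$, with $\alpha=0$ if $\mu$ is not singular. Let $w_0$ be $1/\omega_\alpha(\cdot-\mu)$, $1$ or $\omega_{-\alpha}(\cdot-\mu)$, according as $\alpha$ is positive, zero or negative. Since $P_n$ commutes with rotations, Lemma~\ref{lem:segment} gives $\norm{P_n}_{L^2(w_0)}\le1/\gamma(\mu)$. Also $w_0=e^{u_1+\widetilde u_2}$ with $u_1$ bounded and $\norm{u_2}_\infty\le\pi|\alpha|/2$.

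Fix $\vartheta\in(0,1)$, and apply \eqref{eq:sarason} with $\delta=\vartheta\pi(1-|\alpha|)/4$. Put
\[
w_1=w_0\,e^{(v_1+\widetilde v_2)/\vartheta},\qquad w'=w_0^{1-\vartheta}w_1^{\vartheta}=w_0\,e^{v-p}.
\]
Both are Helson--Szeg\H{o} weights. By \eqref{eq:HSz}, $\norm{P_n}_{L^2(w_1)}\le C$, with $C$ independent of $n$ and $\vartheta$. The Stein--Weiss theorem on interpolation with change of measure \cite{SW} gives
\[
\norm{P_n}_{L^2(w')}\le\norm{P_n}_{L^2(w_0)}^{1-\vartheta}\norm{P_n}_{L^2(w_1)}^{\vartheta}\le\gamma(\mu)^{\vartheta-1}C^\vartheta .
\]
Let $\Pi_n'$ be the operators of Lemma~\ref{lem:HS} for $w'$. On a neighborhood of $\overline A$, the function $\sqrt{w/w'}$ agrees a.e.\ with a positive continuous function $q$ on $\T$. Let $\chi:\T\to[0,1]$ be continuous, supported in that neighborhood, and equal to $1$ on $A$. Applying \eqref{eq:comm} for $w$ and then for $w'$, we get, in $L^2$,
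\[
\Pi_{n_k}y_k=\chi\,\Pi_{n_k}y_k+o(1)=\chi q\,\Pi'_{n_k}(y_k/q)+o(1)=\chi\,\Pi'_{n_k}y_k+o(1).
\]
Thus $\norm{\Pi_{n_k}y_k}\le\gamma(\mu)^{\vartheta-1}C^\vartheta\norm{y_k}+o(1)$. Let $\vartheta\downarrow0$.
\end{proof}

\begin{lemma}[Transients at a singular point]\label{lem:bubble}
Assume \ref{A1} and \ref{A2}, and let $k\to\infty$ along a sequence of positive reals. Let $h_k$ be uniformly bounded real measurable functions with $h_k(\lambda_j+x/k)\to c$ for every $x\ne0$. Then $\liminf\Nn(h_k)\ge c\,\kappa(\lambda_j)$.
\end{lemma}

\begin{proof}
Evenness is not used here, so after a rotation we may assume $\lambda_j=0$. Write $\alpha=\alpha_j$ and $\varphi_0=\lim_{\lambda\to0}\varphi(\lambda)$. Let $\Omega$ be the outer function with $|\Omega|^2=w$ and $\Omega(0)>0$. Then $1/\Omega\in H^2$ and
\[
\overline\Omega/\Omega=e^{-\ii\,\widetilde{\log w}}=e^{\ii\pi\alpha\sgn(\lambda)/2}\,e^{-\ii u(\lambda)},
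\]
where $u$ is the sum of $\widetilde v\in\VMO$ and of a bounded function continuous at $0$. If $u_k$ is the mean of $u$ over $[-1/k,1/k]$, it follows that $u(x/k)-u_k\to0$ in $L^1_{\mathrm{loc}}(\R)$.

Fix $0<\sigma<\frac12$. Let $\psi_k\in H^2$ be the positive multiple of $(1-z)^{-\sigma}(1+k(1-z))^{-1}$ with $\norm{\psi_k}=1$. In the variable $x=k\lambda$ we have $k(1-z)\to-\ii x$. By dominated convergence, the density of $|\psi_k|^2m$ in this variable converges in $L^1(\R)$ to the probability density $p_\sigma$ proportional to $|x|^{-2\sigma}(1+x^2)^{-1}$.

The functions $F_k=\psi_k/\Omega\in H^1$ and $\bar z\overline{F_k}$ are unit vectors in $L^2(w)$. Their inner product there is $a_k=\int z\psi_k^2\,(\overline\Omega/\Omega)\dd m$, and
\[
|a_k|\longrightarrow a(\sigma):=\Big|\int_\R e^{\ii\pi(\sigma+\alpha/2)\sgn x}\,\frac{1+\ii x}{1-\ii x}\,p_\sigma(x)\dd x\Big| .
\]
As $\sigma\uparrow\frac12$, the even density $p_\sigma$ concentrates at the origin. Hence $a(\sigma)\to|\cos(\pi(1+\alpha)/2)|=|\sin(\pi\alpha/2)|$.

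Put $\xi_k=\sqrt w\,(F_k-a_k\bar z\overline{F_k})$. Then $\norm{\xi_k}^2=1-|a_k|^2$, and $\Pi_\infty\xi_k=\sqrt wF_k$ has modulus $|\psi_k|$. Since $|\xi_k|\le2|\psi_k|$, assumption \ref{A2} gives $\norm{(\sqrt\varphi-\sqrt{\varphi_0})\xi_k}\to0$. Consequently
\[
(1-|a_k|^2)\,\Nn(h_k)\ge\int h_k|G\xi_k|^2\dd m=\varphi_0\int h_k|\psi_k|^2\dd m+o(1)\longrightarrow c\,\varphi_0 .
\]
Letting $\sigma\uparrow\frac12$ completes the proof.
\end{proof}

The next lemma is a form of the classical principle that, among signals with a given spectrum, the minimum-phase signal delivers its energy earliest.

\begin{lemma}[Merging two transients]\label{lem:merge}
Assume \ref{A1} and \ref{A2}. For $\xi_1,\xi_2\in\Rr$ there is $\xi\in\Rr$ with
\[
|G\xi|^2=|G\xi_1|^2+|G\xi_2|^2\quad\text{a.e.},\qquad\norm\xi^2\le\norm{\xi_1}^2+\norm{\xi_2}^2 .
\]
\end{lemma}

\begin{proof}
Since $L^2(w)\subset L^1$, we can write $\sqrt f\,\xi_i=\phi_i+r_i$, where $\phi_i\in H^1$ and $r_i\in L^1$ has only negative frequencies. If $\phi_1=\phi_2=0$, take $\xi=0$. Otherwise $(|\phi_1|^2+|\phi_2|^2)^{1/2}$ is even and integrable, with integrable logarithm. It is therefore the modulus of an outer function $\phi\in H^1$ with real coefficients. The quotients $\theta_i=\phi_i/\phi$ belong to $H^\infty\cap\Rr$ and satisfy $|\theta_1|^2+|\theta_2|^2=1$ a.e.

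Set $\xi=\bar\theta_1\xi_1+\bar\theta_2\xi_2\in\Rr$. Then $|\xi|^2\le|\xi_1|^2+|\xi_2|^2$ and
\[
\sqrt f\,\xi=\phi+\bar\theta_1r_1+\bar\theta_2r_2 .
\]
The last two terms have only negative frequencies, so $G\xi=\sqrt w\,\phi$.
\end{proof}

The following approximation parallels the kernel decomposition in \cite[Section~4]{BBE}.

\begin{lemma}[Hilbert--Schmidt approximation]\label{lem:bulk}
Under \ref{A1} and \ref{A2}, $\norm{G_n-\sqrt\varphi\,P_n}_{\HS}^2=o(n)$.
\end{lemma}

\begin{proof}
Computing with the integral kernels, we find
\[
\frac1n\norm{G_n-\sqrt\varphi\,P_n}_{\HS}^2=\int w(\lambda)\int\big(\sqrt{f(\mu)}-\sqrt{f(\lambda)}\big)^2\,\Phi_n(\lambda-\mu)\dd m(\mu)\dd m(\lambda).
\]
The outer integrand tends to zero a.e., by the Fej\'er--Lebesgue theorem applied to $f$ and $\sqrt f$. It is at most $2w\,(\Phi_n*f)+2\varphi$. So it suffices to show that the functions $w\,(\Phi_n*f)$ are uniformly integrable.

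Let $q_1,\dots,q_n$ be an orthonormal basis in $L^2(w)$ of the polynomials in $z$ of degree less than $n$. Put $e_n=n^{-1}w\sum_i|q_i|^2$, so that $\int e_n\dd m=1$. The sum $\sum_i|q_i(\lambda)|^2$ is the maximum of $|q(\lambda)|^2/\norm q_{L^2(w)}^2$ over these polynomials. Testing with the Dirichlet kernel centered at $\lambda$ gives $e_n\ge w/(\Phi_n*w)$, and the right side tends to $1$ a.e. Hence $\int|e_n-1|\dd m=2\int(1-e_n)_+\dd m\to0$.

The range of $G_n$ lies in the span of the orthonormal functions $\sqrt w\,q_i$. For every Borel set $A$ we therefore have
\[
\int_Aw\,(\Phi_n*f)\dd m=\frac1n\norm{\mathbf 1_AG_n}_{\HS}^2\le\norm{G_n}^2\int_Ae_n\dd m .
\]
This gives the uniform integrability.
\end{proof}

\begin{lemma}[Slowly varying factors]\label{lem:slow}
Let $L$ be even, positive and continuous on $\T\setminus\{0\}$, and slowly varying at $0$. Then $\log L\in\VMO$. If $f=|\lambda|^{-\alpha}L$ with $|\alpha|<1$, then $1/f$ satisfies \ref{A1}. If $0<\alpha<1$, then also $\Phi_n*f\le Cf$ for all $n$.
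\end{lemma}

\begin{proof}
We use the uniform convergence theorem and Potter's bound \cite[Theorems~1.2.1 and~1.5.6]{BGT}. The latter gives $L(\mu)/L(\lambda)\le C_\eta\max(|\mu/\lambda|^{\eta},|\mu/\lambda|^{-\eta})$ for every $\eta>0$. Consider arcs of length $\delta\to0$. For those contained in $[-3\delta,3\delta]$, the mean oscillation of $\log L$ is at most $2\int_{-3}^3|\log(L(\delta x)/L(\delta))|\dd x$. This tends to $0$ by dominated convergence. The other arcs are at distance at least $2\delta$ from $0$. On them, the oscillation of $\log L$ tends to $0$ uniformly, by the uniform convergence theorem near $0$ and by uniform continuity elsewhere. Hence $\log L\in\VMO$. Since $|\lambda|/|1-z|$ is positive and continuous on $\T$, \ref{A1} follows.

Let $0<\alpha<1$. Potter's bound gives $f(\mu)\le Cf(\lambda)$ for $|\mu|\ge|\lambda|/2$, and $\int_{|\mu|<|\lambda|/2}f\dd m\le C|\lambda|f(\lambda)$. On the latter region $\Phi_n(\lambda-\mu)\le C/|\lambda|$. Adding the two contributions proves the last claim.
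\end{proof}

The last lemma is a consequence of Theorem~\ref{thm:main} and is used only in Section~\ref{sec:whittle}. It allows test functions that are unbounded below.

\begin{lemma}[One-sided tails]\label{lem:tail}
Let $f$ be as in Lemma~\ref{lem:slow} with $0<\alpha<1$, and let $w=1/f$. Let $h$ be even with $\sup h>0$. Assume that $h$ is continuous on $\T$, or else that $h$ is continuous on $\T\setminus\{0\}$, tends to $h(0)=-\infty$ at $0$, and has modulus regularly varying at $0$ with index in $(-1,0)$. Then, for $y>\int h\dd m$,
\[
\lim_n\frac1n\log\PP(\nu_n(h)\ge y)=-\frac12\sup_{0\le t<1/\Nn(h)}D(t),\qquad D(t)=ty+\int\log(1-th)\dd m .
\]
\end{lemma}

\begin{proof}
Here $\varphi=1$, and $\kappa=1$ away from $0$. Put $N=\Nn(h)$. Let $\Omega$ be the outer function with $|\Omega|^2=w$. For a polynomial $\psi$ in $z$, the function $\xi=\sqrt w\,\psi/\Omega$ satisfies $G\xi=\xi$ and $|\xi|=|\psi|$. Taking for $|\psi|^2$ translates of Fej\'er kernels shows that $N\ge\sup h>0$. It follows that $h\kappa\le N$ everywhere, where at $0$ we use Theorem~\ref{thm:main}(i) if $h$ is continuous.

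\emph{Upper bound.} The map $\nu\mapsto\nu(h)$ is upper semicontinuous, so $\{\nu:\nu(h)\ge y\}$ is closed. For $0<t<1/N$ and any triple in \eqref{eq:J},
\[
\rho-1-\log\rho\ge th\rho+\log(1-th),\qquad\norm\xi^2\ge t\int h|G\xi|^2\dd m,\qquad\frac1\kappa\ge th .
\]
Hence $2J\ge D(t)$ on that closed set, and Theorem~\ref{thm:main} gives the upper bound.

\emph{Lower bound.} We first show that the supremum defining $N$ may be restricted to those $\xi\in\Rr$ for which $\phi=P_\infty(\sqrt f\xi)$ is a polynomial. If $\int h|G\xi|^2\dd m>-\infty$, then $\phi\in L^2(w')$ with $w'=(1+|h|)w$. By Lemmas~\ref{lem:slow} and~\ref{lem:HS}, $w'$ is a Helson--Szeg\H{o} weight, so $P_l\phi\to\phi$ in $L^2(w')$. The vectors $\xi_l=\xi-\sqrt w(\phi-P_l\phi)$ then satisfy $\xi_l\to\xi$, $G\xi_l=\sqrt wP_l\phi$ and $\int h|G\xi_l|^2\dd m\to\int h|G\xi|^2\dd m$, as required.

For $0\le t<1/N$, the function $\rho_t=(1-th)^{-1}$ is bounded, and
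\[
\int h\rho_t\dd m=y-D'(t),\qquad K(\rho_t)=D(t)-tD'(t).
\]
The derivative $D'$ is continuous and decreasing, with $D'(0)>0$. Fix $t$ with $D'(t)\ge0$, and fix $0<\delta<N$. By scaling, choose $\xi$ of the above polynomial type with
\[
\int h|G\xi|^2\dd m=D'(t)+\delta,\qquad\norm\xi^2\le\frac{D'(t)+\delta}{N-\delta}.
\]
Let $\widetilde\PP_n$ be the law of Section~\ref{subsec:tilt} for $(\rho_t,\xi)$, and let $h^M=\max(h,-M)\in\Cc$. Under $\widetilde\PP_n$, the variable $\nu_n(h^M)$ converges in probability to a number at least $y+\delta$. For large $n$ we have $G_n\xi=G\xi$. By Lemma~\ref{lem:slow}, the density of $\nu_n$ then has expectation at most
\[
\norm{S_n}\,w\,(\Phi_n*f)+|G\xi|^2\le C+|G\xi|^2 .
\]
Since $|h|(C+|G\xi|^2)$ is integrable, the expectation of $\nu_n(h^M-h)$ tends to $0$ as $M\to\infty$, uniformly in large $n$. Therefore $\widetilde\PP_n(\nu_n(h)\ge y)\to1$. Applying Proposition~\ref{prop:tilt} and letting $\delta\downarrow0$, we obtain
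\[
\liminf_n\frac1n\log\PP(\nu_n(h)\ge y)\ge-\frac12\Big(D(t)+D'(t)\Big(\frac1N-t\Big)\Big).
\]
Let $t$ increase to $t^*=\sup\{t<1/N:D'(t)\ge0\}$. Then $D(t)$ tends to the supremum of $D$ on $[0,1/N)$. The other term tends to $0$, because either $t^*=1/N$ or $D'(t^*)=0$.
\end{proof}

\end{document}
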